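\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CMA}{\textsf{CMA}}
\newcommand{\RMA}{\textsf{RMA}}
\newcommand{\OPT}{\textsf{OPT}}
\newcommand{\Cost}{\textsf{Cost}}
\newcommand{\Good}{\textsf{Good}}
\newcommand{\Bad}{\textsf{Bad}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\noindent\textsc{Proof:} }

\title{The Price of Mobility in Minimizing\\ the Maximum Age-of-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much information freshness is lost to unpredictable user movement alone. An adversary moves $N$ users among $M$ cells, every channel is reliable, and the cost is the maximum age of the users, summed over time. Let $K=\min\{M,N\}$. We show that, as $K\to\infty$, the optimal competitive ratio is $(2+o(1))\log_2K$ for deterministic policies and $(2+o(1))\ln K/\ln\ln K$ for randomized policies against an oblivious adversary. Both ratios are attained by distributed policies. The first serves the oldest user in each cell. The second deliberately rounds the ages and breaks the resulting ties with random ranks. We also treat adversarial channels whose current states are visible to the base stations. There the optimal deterministic ratio is exactly $2\lfloor\log_2N\rfloor+1$ for all $N$ and $M$, and the optimal randomized ratio against an oblivious adversary is $(2+o(1))\ln N/\ln\ln N$. To our knowledge, the best previous guarantee in either setting was $2N$.
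\end{abstract}

\section{Introduction}
A scheduler that must keep mobile users up to date faces two uncertainties: a transmission may fail, and a user may move. Bhattacharjee and Sinha \cite{BS} placed both under the control of an adversary, and measured freshness by the maximum \emph{Age-of-Information} (AoI) of the users. For $N$ users in $M$ cells, they proved that serving the oldest user of each cell is $2N$-competitive, and that every online policy has ratio $\Omega(N/\ln N)$. Mobility leaves no trace in these bounds. The first does not involve $M$, and the second uses static users with hidden channel states. This paper addresses the following question: \emph{What does mobility cost by itself?} If channels are reliable and users are static, round-robin in each cell is optimal. Hence, once the users start moving, any competitive ratio above one is due to their movement. We determine this ratio, including its leading constant, with and without randomization.

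Apart from \cite{BS} and its continuation \cite{SB}, the closest works concern the \emph{average} age. Banerjee, Bhattacharjee and Sinha \cite{BBS} introduced the adversarial channel model for static users, and studied mobility in a stationary stochastic model. Mandal, Bhattacharjee and Sinha \cite{MBS} let a single base station see the current channel states. They bounded the ratio of the greedy policy by $2$ for two users and by $8/3$ for three, and left general $N$ open. Our methods settle the maximum-age version of their problem for every $N$.

\step{Contributions:} Table \ref{summary} compares our results with those of \cite{BS}. The ratio grows only logarithmically when channels are reliable or observed, so the nearly linear lower bound of \cite{BS} depends on hiding the channel states. Serving the oldest user is optimal among deterministic policies: exactly for observed channels, and asymptotically for reliable ones. However, a distributed policy that uses \emph{rounded} ages and random ranks beats it by an unbounded factor. When there are sufficiently many users, the lower bounds for reliable channels persist under a speed limit and finite prediction of the trajectories (Corollary \ref{slow}).

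\begin{table}[t]
\centering\small
\caption{Competitive ratios for the maximum age. Here $K=\min\{M,N\}$, and randomized ratios are against an oblivious adversary.}\label{summary}
\medskip
\begin{tabular}{llcc}
\toprule
\textbf{Channels}&\textbf{Policies}&\textbf{Upper bound}&\textbf{Lower bound}\\
\midrule
Adversarial, hidden \cite{BS}&Either&$2N$&$\Omega(N/\ln N)$\\
\midrule
Reliable&Deterministic&$2\lceil\log_2K\rceil+1$&$2\log_2K-2\log_2\log_2K-O(1)$\\
(this paper)&Randomized&$(2+o(1))\frac{\ln K}{\ln\ln K}$&$(2-o(1))\frac{\ln K}{\ln\ln K}$\\
\midrule
Adversarial, observed&Deterministic&$2\lfloor\log_2N\rfloor+1$&$2\lfloor\log_2N\rfloor+1$\\
(this paper)&Randomized&$(2+o(1))\frac{\ln N}{\ln\ln N}$&$(2-o(1))\frac{\ln N}{\ln\ln N}$\\
\bottomrule
\end{tabular}
\end{table}

The proofs view scheduling as a perpetual online matching problem, and they draw on several known ideas. Lemma \ref{count} adapts Alon and Yuster's proof of the 123 theorem \cite{AY}. Random ranks come from the \textsc{Ranking} algorithm of Karp, Vazirani and Vazirani \cite{KVV}, and Lemma \ref{factorial} uses the standard vertex-deletion argument for that algorithm \cite{BM}. Kapralov \cite{Kap} obtained a related recursion for multi-pass fractional matching. Redrawing ranks appears in matching with reusable resources \cite{DFNSU}, and our rounding resembles the exponential histograms of \cite{DGIM}. Charging costs to squared interval lengths follows \cite{BS}, and halving adversaries are classical in load balancing \cite{ANR}. The main difficulty here is that served users re-enter the competition, on a time scale that is unknown and may keep changing.

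\section{System Model}
We use the network model of \cite{BS}. There are $N$ users and $M$ disjoint cells, each with one Base Station (BS). In each slot $t=1,\dots,T$, an adversary places every user in a cell and declares its channel \Good\ or \Bad. A user is \emph{eligible} at a BS if it lies in that cell and has a \Good\ channel. In each slot, each BS may \emph{serve} one eligible user by sending it a fresh packet. We study two settings, and attach two parameters $K$ and $L$ to each.
\begin{itemize}
\item[\textbf{(R)}] \emph{Reliable channels.} All channels are always \Good, so the adversary controls only the movement. Put $K=\min\{M,N\}$ and $L=\lceil\log_2K\rceil+1$.
\item[\textbf{(O)}] \emph{Observed channels.} Channels and movement are both arbitrary, but each BS sees the current channel states of its users before acting. Put $K=N$ and $L=\lfloor\log_2N\rfloor+1$.
\end{itemize}
Asymptotic notation refers to $K\to\infty$ and is uniform in the other parameters. All intervals of time are sets of integers.

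\step{Cost Metric:} The \emph{timestamp} $\tau_i(t)$ of user $i$ is the last slot up to and including $t$ in which it was served, or $0$ if there is none. Its age is $h_i(t)=t-\tau_i(t)+1$. The cost of slot $t$ is $C(t)=\max_ih_i(t)$, and $\Cost=\sum_{t=1}^TC(t)$.

\step{Performance index:} Let \OPT\ be the best schedule chosen with knowledge of the whole input $\sigma$ of locations and channel states. The competitive ratio of an online policy $\mathcal A$ is
\[
\eta^{\mathcal A}=\sup_\sigma\frac{\E\,\Cost^{\mathcal A}(\sigma)}{\Cost^{\OPT}(\sigma)},
\]
where $\sigma$ ranges over all finite inputs and the expectation is over the policy's random choices. Thus the adversary is \emph{oblivious}: it knows the policy, but not its random choices. Our lower bounds allow centralized policies.

\section{Achievability}
The \textsf{Cellular Max-Age} (\CMA) policy lets each BS serve its eligible user with the smallest timestamp, with ties broken in a fixed order. In setting (R) this is the policy of \cite{BS}. In setting (O) with one cell it is the policy of \cite{MBS}.

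\begin{theorem}\label{detub}
In both settings, $\eta^{\CMA}\le2L-1$. That is, $\eta^{\CMA}\le2\lceil\log_2K\rceil+1$ in setting (R), and $\eta^{\CMA}\le2\lfloor\log_2N\rfloor+1$ in setting (O).
\end{theorem}

\pf Call an interval of slots \emph{complete} if some schedule serves every user during it. This is a property of the input alone. For each complete interval, fix such a schedule and give each user one (slot, BS) pair at which that schedule serves it. We call this pair the user's \emph{appointment}. Different users have different appointments.

\step{Progress in a complete interval:} A user is \emph{$x$-stale} if its timestamp is less than $x$. The set of $x$-stale users can only shrink with time. A policy \emph{respects} $x$ in a slot if every BS that has an eligible $x$-stale user serves such a user.

\begin{lemma}\label{halve}
Suppose that a policy respects $x$ throughout a complete interval $I\subseteq[x,\infty)$, and that $R$ users are $x$-stale just before $I$. Then at most $\lfloor R/2\rfloor$ are $x$-stale after $I$, and none is if $R\le N/K$. Consequently, no user is $x$-stale after $L$ disjoint such intervals.
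\end{lemma}

\emph{Proof of the lemma.} If a user remains stale, then another stale user was served at its appointment. A user who is served during $I$ ceases to be stale, so different appointments account for different users. Thus at least as many stale users are served as remain, which gives the first claim.

Now let $R\le N/K$. If $K=N$, then $\lfloor R/2\rfloor=0$. Otherwise we are in setting (R) with $K=M$. The complete interval $I$ has at least $N/M$ slots, and each slot serves a stale user as long as one exists. This gives the second claim. Finally, $\lfloor N/2^{L-1}\rfloor\le N/K$ in both settings, which gives the third. $\square$

\medskip
Let $a_k(t)$ be the number of $s\in\{0,\dots,t\}$ for which $(s,t]$ does \emph{not} contain $k$ disjoint complete intervals. These values of $s$ form a final segment of $\{0,\dots,t\}$. Put $s=t-a_L(t)$. Either $s=-1$, or $(s,t]$ contains $L$ disjoint complete intervals. Since \CMA\ respects every $x$, in both cases all timestamps are at least $s+1$ after slot $t$. Hence
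\begin{equation}\label{cma}
C^{\CMA}(t)\le a_L(t).
\end{equation}
On the other hand, $(t-a_1(t)+1,t]$ is not complete, so \OPT\ leaves some user unserved during it. Hence
\begin{equation}\label{opt}
C^{\OPT}(t)\ge a_1(t).
\end{equation}

\step{Comparison with \OPT:} It remains to compare the right-hand sides of \eqref{cma} and \eqref{opt}.

\begin{lemma}\label{count}
For every input and every $k\ge1$, $\ \sum_{t=1}^Ta_k(t)\le(2k-1)\sum_{t=1}^Ta_1(t)$.
\end{lemma}

\emph{Proof of the lemma.} Let $G_k$ be the graph on $\{0,\dots,T\}$ that joins $s\le t$ when $(s,t]$ does not contain $k$ disjoint complete intervals. Every vertex has a loop and counts as its own neighbor. The number of edges is $e(G_k)=1+\sum_{t=1}^Ta_k(t)$.

Fix a vertex $v=v_0$. Let $v_{j+1}$ be the least $t\le T$ for which $(v_j,t]$ is complete, or $T+1$ if there is none. Each set $[v_j,v_{j+1})$ is a clique of $G_1$. All $G_k$-neighbors $t\ge v$ of $v$ lie in $[v_0,v_k)$, and $[v_0,v_1)$ consists of $G_1$-neighbors of $v$. The same argument applies to the left of $v$. Therefore the $G_k$-neighborhood of $v$ is covered by its $G_1$-neighborhood together with $2k-2$ cliques of $G_1$.

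Given a nonempty vertex set $V$, choose $v\in V$ with the largest number $\delta$ of $G_1$-neighbors in $V$. Every clique of $G_1$ has at most $\delta$ vertices in $V$. Deleting $v$ thus removes $\delta$ edges of $G_1[V]$ and at most $(2k-1)\delta$ edges of $G_k[V]$. Start with all vertices and repeat until one is left. This yields $e(G_k)-1\le(2k-1)(e(G_1)-1)$. $\square$

\medskip
The theorem follows from \eqref{cma}, \eqref{opt} and Lemma \ref{count} with $k=L$. $\blacksquare$

\bigskip
We next define the \textsf{Rounded Max-Age} (\RMA) policy, which has an integer parameter $B\ge2$. A \emph{block} is a dyadic interval $[c2^j,(c+1)2^j)$ with integers $c,j\ge0$. A block $J$ is \emph{ripe} in slot $t$ if
\[
|J|=1\qquad\text{or}\qquad t-\min J\ge B|J|.
\]
The maximal ripe blocks form a partition $\Pi_t$ of the nonnegative integers. This partition does not depend on the input, and it only becomes coarser as $t$ grows. Each user $i$ has a \emph{rank} $Y_{i,J}$ for each block $J$. The ranks are independent and uniform on $[0,1]$.

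\begin{quote}
\textbf{\RMA:} In slot $t$, the \emph{key} of user $i$ is $(\min J,\,Y_{i,J})$, where $J$ is the block of $\Pi_t$ containing $\tau_i(t-1)$. Each BS serves its eligible user with the lexicographically smallest key. Ties are broken by user index.
\end{quote}

The policy is distributed. A user carries its timestamp and one rank, which it redraws whenever its block changes. A BS needs only the clock and the data of its own users. The second part of the next theorem shows that the randomization costs almost nothing if the adversary does see the ranks.

\begin{theorem}\label{randub}
Let $K\ge16$ and $B=\lceil(\ln\ln K)^2\rceil$. In both settings,
\[
\eta^{\RMA}\le(2+o(1))\frac{\ln K}{\ln\ln K}.
\]
Moreover, $\Cost^{\RMA}\le\frac{B}{B-1}(2L-1)\,\Cost^{\OPT}$ for every input and every outcome of the ranks.
\end{theorem}

\pf We prove the second assertion first, because the first relies on it.

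\step{A bound for every outcome:} Let $0\le z\le t$, and let $x$ be the left endpoint of the block $J\in\Pi_t$ containing $z$. Either $x=z$, or $B(z-x)<B|J|\le t-x$. In both cases,
\begin{equation}\label{round}
z-x\le\frac{t-z}{B-1}.
\end{equation}
Furthermore, $x$ is the left endpoint of a block of $\Pi_u$ for every $u\le t$. So \RMA\ respects $x$ in all slots up to $t$.

Take $z=t-a_L(t)+1$. Either $z=x=0$, or $[z,t]$ contains $L$ disjoint complete intervals. By Lemma \ref{halve}, no user is $x$-stale after slot $t$. Hence
\begin{equation}\label{sure}
C^{\RMA}(t)\le t-x+1\le\frac{B}{B-1}\,a_L(t)\le2a_L(t).
\end{equation}
Together with Lemma \ref{count} and \eqref{opt}, this proves the second assertion.

\step{Factorial decay:} As long as the relevant blocks do not merge, the ranks turn the geometric decay of Lemma \ref{halve} into factorial decay.

\begin{lemma}\label{factorial}
Let $I_1,\dots,I_k\subseteq[x,\infty)$ be consecutive complete intervals. Let $J_1,\dots,J_\mu$ be consecutive blocks, with $\max J_\mu=x-1$, that belong to $\Pi_u$ for every slot $u$ of these intervals. Suppose that, for every outcome of the ranks, all timestamps are at least $\min J_1$ just before $I_1$. Let $R_0$ and $R_k$ be the numbers of $x$-stale users just before $I_1$ and just after $I_k$. Then
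\[
\E R_k\le\frac{\mu^k}{k!}\,\E R_0.
\]
\end{lemma}

\emph{Proof of the lemma.} Give a stale user $i$ with timestamp in $J_j$ the \emph{position} $j-1+Y_{i,J_j}\in[0,\mu]$. Let $U_p(\theta)$ be the expected number of stale users with position at most $\theta$ just after $I_p$, where $p=0$ means just before $I_1$. We show that
\begin{equation}\label{integral}
U_p(\theta)\le\int_0^\theta U_{p-1}(\theta')\,d\theta',\qquad1\le p\le k,\quad0\le\theta\le\mu.
\end{equation}
Since $U_0\le\E R_0$, the lemma follows by integrating $k$ times.

Fix $p$, a block $J=J_j$, a user $i$, and $y\in(0,1)$. Put $\theta=j-1+y$. Let $F_i$ be the event that, at the appointment of $i$ in $I_p$, \RMA\ serves a stale user with position at most $\theta$. We claim that
\begin{equation}\label{key}
\mathbb P\big(\tau_i(\max I_p)\in J\ \big|\ Y_{i,J}=y\big)\le\mathbb P(F_i).
\end{equation}
Let $u_0$ be the first slot with $J\in\Pi_{u_0}$ and $u_0>\max J$. Then $u_0\le\min I_1$, and $J\in\Pi_u$ for $u_0\le u\le\max I_p$. The rank $Y_{i,J}$ is not used before slot $u_0$. Indeed, a non-singleton block is ripe only after its last element, and a singleton cannot contain a user's previous timestamp any sooner.

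Fix all ranks other than $Y_{i,J}$. This determines all timestamps just before $u_0$. Call a user \emph{waiting} if its timestamp is at most $\max J$. During $[u_0,\max I_p]$, nobody starts waiting, a served user stops waiting, and waiting users have priority over all others. The waiting set therefore evolves by a self-contained rule: each BS removes its eligible waiting user with the smallest key, if it has one. The keys of waiting users other than $i$ may change as older blocks merge, but they do not depend on $Y_{i,J}$.

Let $W_{y'}(u)$ be the waiting set after slot $u$ when $Y_{i,J}=y'$. Let $W(u)$ be the set produced by the same rule when $i$ is deleted just before $u_0$. By induction on $u$,
\begin{equation}\label{mono}
W(u)\subseteq W_{y'}(u)\qquad\text{for every }y'.
\end{equation}
For the inductive step, suppose that a member of the smaller set is removed from the larger set. It has the smallest key among the eligible members of the larger set in its cell. So it is removed from the smaller set as well.

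Now suppose that the fixed ranks are such that $Y_{i,J}=y$ gives $\tau_i(\max I_p)\in J$. Then $i$ is never served during $[u_0,\max I_p]$, so $W_y(u)=W(u)\cup\{i\}$ throughout. At its appointment, say in slot $u$, user $i$ loses to an eligible user $w\in W(u-1)$, whose position is at most $\theta$. By \eqref{mono}, $w$ is waiting there, with the same key, for \emph{every} value of $Y_{i,J}$. The BS serves $w$ or a user of higher priority, so $F_i$ occurs for every value of $Y_{i,J}$. Averaging over the fixed ranks proves \eqref{key}.

Sum \eqref{key} over $i$. The left-hand sides add up to the density of $U_p$ at $\theta$. The right-hand sides add up to at most $U_{p-1}(\theta)$, because the appointments are distinct and each user is served at most once while stale. As $U_p(0)=0$, this proves \eqref{integral}. $\square$

\step{Super-intervals:} Put $T_0=0$. Let $T_n$ be the first slot for which $(T_{n-1},T_n]$ is complete, or $T$ if there is none, and stop on reaching $T$. We call $(T_{n-1},T_n]$ the $n$th \emph{super-interval} and write $\Delta_n$ for its length. Set $T_n=\Delta_n=0$ for $n\le0$. Unlike those of \cite{BS}, these super-intervals depend only on the input. All except possibly the last are complete. We have $a_1(T_{n-1}+k)\ge k+1$ for $1\le k<\Delta_n$, and $a_1(T_n)\ge1$. So \eqref{opt} gives
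\begin{equation}\label{squares}
\Cost^{\OPT}\ge\frac12\sum_n\Delta_n^2.
\end{equation}

Put $m=32B^2$, and let $\Lambda$ be the least integer with $\Lambda\ge m^2$ and
\begin{equation}\label{Lambda}
e^{\Lambda}\Big(\frac{m^2}{\Lambda}\Big)^{\Lambda-m}\le\frac1{KB}.
\end{equation}
Since $m=O((\ln\ln K)^4)$, substituting $\lceil(1+\epsilon)\ln K/\ln\ln K\rceil$ for $\Lambda$, with $\epsilon>0$ fixed, makes the left-hand side $K^{-1-\epsilon+o(1)}$. Hence $\Lambda\le(1+o(1))\ln K/\ln\ln K$.

Fix a slot $t$ of the $n$th super-interval, and put
\[
s=T_{n-\Lambda-2},\qquad D=T_n-T_{n-\Lambda-2-L}.
\]
In the next two steps we prove that
\begin{equation}\label{slot}
\E\,C^{\RMA}(t)\le t-s+1+\frac{6D}{B}.
\end{equation}

\step{Few blocks matter:} Let $z=s+1-\lceil D/B\rceil$. If $z\le0$, then $s<D/B$, and \eqref{slot} follows from $C(t)\le t+1$. So assume $z\ge1$. Then $s\ge1$, and $(s,t]$ begins with $\Lambda+1$ complete super-intervals. Let $x$ be the left endpoint of the block of $\Pi_t$ containing $z$. Since $0\le s-z<D/B$ and $t-s\le D$, inequality \eqref{round} gives
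\begin{equation}\label{sx}
0\le s-x\le\frac DB+\frac{D+D/B}{B-1}\le\frac{4D}B.
\end{equation}
We also have $a_L(s)\le D$. Indeed, either $(T_{n-\Lambda-2-L},s]$ consists of $L$ complete super-intervals, or $D=T_n\ge s+1$. By \eqref{sure}, all timestamps are at least $s+1-2D$ from the end of slot $s$ onwards, whatever the ranks. Thus the timestamps of the $x$-stale users lie in
\[
Z=[\max\{0,s+1-2D\},\,x),\qquad|Z|\le2D.
\]

Consider a block $J$ that meets $Z$ and belongs to $\Pi_u$ for some $u\in(s,t]$. It lies entirely to the left of $x$. Its dyadic parent is not ripe in slot $u$, so $2B|J|>s+1-z\ge D/B$. If $J$ is not a singleton, its ripeness gives $B|J|\le u-\min J\le3D+|J|$. In all cases,
\[
\frac{D}{2B^2}<|J|\le3D.
\]
At most $2D/w+2\le8D/w$ blocks of a given length $w\le3D$ meet $Z$. Summing over the powers of two $w>D/(2B^2)$, we find at most $32B^2=m$ such blocks in total.

\step{The expected cost of a slot:} Let $R$ be the number of $x$-stale users after the first $\Lambda$ super-intervals of $(s,t]$. We claim that $\E R\le N/(KB)$. If $Z$ is empty, then $R=0$. Otherwise, split $(s,t]$ into maximal \emph{epochs} during which the set of blocks of $\Pi_u$ meeting $Z$ is constant. Because the partitions only become coarser, each epoch has a block that no earlier epoch has. So there are at most $m$ epochs, each with at most $m$ blocks.

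At least $\Lambda-m$ of the first $\Lambda$ super-intervals lie within a single epoch each. Put $\lambda=\Lambda/m^2\ge1$. By Lemma \ref{factorial}, an epoch containing $k$ of them multiplies the expected number of stale users by at most $m^k/k!\le e^{\lambda m}\lambda^{-k}$. The number of stale users never increases. Using \eqref{Lambda}, we obtain
\[
\E R\le Ne^{\lambda m^2}\lambda^{-(\Lambda-m)}\le\frac{N}{KB}.
\]
By Markov's inequality, $R>N/K$ has probability at most $1/B$. In that case we still have $C(t)\le t-s+2D$. If $R\le N/K$, the next super-interval removes all $x$-stale users by Lemma \ref{halve}. Then $C(t)\le t-s+1+4D/B$ by \eqref{sx}. This proves \eqref{slot}.

\step{Summing over the horizon:} In \eqref{slot}, we have $t-s\le\sum_{j=0}^{\Lambda+1}\Delta_{n-j}$ and $D=\sum_{j=0}^{\Lambda+L+1}\Delta_{n-j}$. Also, $\sum_n\Delta_n\Delta_{n-j}\le\sum_n\Delta_n^2$ for every $j$, by the Cauchy--Schwarz inequality. Therefore
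\[
\E\,\Cost^{\RMA}\le\Big(\Lambda+3+\frac{6(\Lambda+L+2)}B\Big)\sum_n\Delta_n^2.
\]
Since $L/B=O(\ln K/(\ln\ln K)^2)$, the bracket is at most $(1+o(1))\ln K/\ln\ln K$. Comparing with \eqref{squares} completes the proof. $\blacksquare$

\section{Converse}

\begin{theorem}\label{detlb}
Let $\mathcal A$ be a deterministic online policy. In setting (R),
\[
\eta^{\mathcal A}\ge2\log_2K-2\log_2\log_2K-O(1).
\]
In setting (O), $\eta^{\mathcal A}\ge2\lfloor\log_2N\rfloor+1$ for all $N,M\ge1$.
\end{theorem}

\pf Our inputs consist of many \emph{rounds} of $P$ slots. The first $b$ slots of every round form a complete interval. An offline schedule that serves everyone in those slots pays at most $k$ in the $k$th slot of a round if $k\ge b$, and at most $P+k$ otherwise. Its cost per round is therefore at most
\begin{equation}\label{optround}
\tfrac12P(P+2b+1).
\end{equation}
If some user is not served in rounds $r-\ell+1,\dots,r$, then round $r$ costs at least $(\ell-1)P^2$. Suppose that under $\mathcal A$ this happens with probability at least $p$ for every $r\ge\ell$. Letting the number of rounds grow, we get
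\begin{equation}\label{template}
\eta^{\mathcal A}\ge\frac{2p(\ell-1)}{1+(2b+1)/P}.
\end{equation}
The input may be random here, because \eqref{optround} holds for each of its outcomes. Against a deterministic policy, the input may also depend on the policy's past decisions, since the adversary can compute them in advance.

\step{Reliable channels:} Let $K\ge3$, $g=\lceil N/(2K-2)\rceil$ and $P=2g\lceil\log_2K\rceil$. Note that $N/(2K)\le g\le2N/K$. Reserve one cell as a \emph{parking cell}. At the start of each round, list the users by increasing timestamp under $\mathcal A$. Cut the list into consecutive groups of $2g$ users, the last group possibly smaller. There are at most $K-1$ groups, and each gets its own cell. The round has three stages.
\begin{enumerate}
\item For $g$ slots, each group occupies its cell.
\item In each group $G$, choose $\min\{g,|G|\}$ users, including all those served in Stage 1. They stay for $g$ more slots. The others, called \emph{leavers}, move to the parking cell.
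\item Everyone is in the parking cell for the rest of the round.
\end{enumerate}
The leavers could have been served in Stage 1 and the others in Stage 2. So we may take $b=2g$.

For $j\le r$, let $X_j(r)$ count the users not served in rounds $r-j+1,\dots,r$, so that $X_0(r)=N$. These users form a prefix of the list in round $r+1$. They fill $\lfloor X_j(r)/(2g)\rfloor$ groups, each with $g$ leavers. A leaver can be served only by the parking cell, which serves at most $P$ users per round. Thus
\begin{equation}\label{detrec}
X_{j+1}(r+1)\ge\tfrac12X_j(r)-g-P\ge\tfrac12X_j(r)-2P,
\end{equation}
and $X_j(r)\ge N2^{-j}-4P$ by induction. The largest integer $\ell$ with $N2^{-\ell}>4P$ is $\log_2K-\log_2\log_2K+O(1)$. Apply \eqref{template} with this $\ell$ and $p=1$. Since $(2b+1)/P=O(1/\log K)$, the first bound follows.

\step{Observed channels:} Keep all users in one cell and take $g=1$. Play the first two stages for one group after another. In each slot, exactly the users who would occupy the current group's cell have \Good\ channels. After $b=2\lceil N/2\rceil$ slots, all channels are \Bad\ for the rest of the round.

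Now leavers are not served at all, so $X_{j+1}(r+1)\ge\lfloor X_j(r)/2\rfloor$. Hence $X_\ell(r)\ge1$ for $\ell=\lfloor\log_2N\rfloor$ and all $r\ge\ell$. Service is possible only in the first $b$ slots of a round. So, for $r>\ell$, some user has timestamp at most $(r-\ell-1)P+b$ throughout round $r$. That round costs at least
\[
\sum_{k=1}^P(\ell P+k-b)\ge\big(\ell+\tfrac12\big)P^2-bP.
\]
Divide by \eqref{optround}. Letting the number of rounds and then $P$ tend to infinity gives $\eta^{\mathcal A}\ge2\ell+1$. $\blacksquare$

\begin{theorem}\label{randlb}
In both settings, every randomized online policy $\mathcal A$ satisfies
\[
\eta^{\mathcal A}\ge(2-o(1))\frac{\ln K}{\ln\ln K}.
\]
\end{theorem}

\pf The adversary no longer knows whom the policy has served, so it chooses the leavers at random from larger groups. Let $K$ be large, let $q=\lceil\ln K\rceil$, and let $\nu$ be the largest integer with $q^\nu\le K$. Put
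\[
\ell=\nu-3=(1+o(1))\frac{\ln K}{\ln\ln K},\qquad g=\lfloor N/q^\nu\rfloor\ge1.
\]
Form $q^\nu$ permanent \emph{teams} of $g$ users each. Fewer than $q^\nu$ users are left over.

\step{Reliable channels:} Place the leftover users permanently in $q^{\nu-1}$ separate cells, at most $q$ to a cell. Reserve $q^{\nu-1}$ further cells for groups and one for parking. This is possible because $2q^{\nu-1}+1\le K$. Let $P=q^2g$.

The \emph{streak} of a team is the number of consecutive most recent rounds in which it was a leaver. It is initially zero. At the start of a round, list the teams by decreasing streak, and cut the list into groups of $q$ teams.
\begin{enumerate}
\item For $g$ slots, each group occupies its own cell.
\item In each group, one team is chosen as the leaver, uniformly and independently of the past. It moves to the parking cell. The other teams stay for $(q-1)g$ more slots.
\item All teams are in the parking cell for the rest of the round.
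\end{enumerate}
This input is independent of the policy. The first $b=qg$ slots of a round are complete: an offline schedule serves the leavers in Stage 1, the other teams in Stage 2, and the leftover users in their own cells.

For $j\le\min\{r,\ell\}$, let $S_j(r)$ be the set of users whose teams have streak at least $j$ after round $r$. By induction on $j$, it has exactly $N_j=gq^{\nu-j}$ members, and it is a union of whole groups in round $r+1$. Let $X_j(r)$ count its members that were not served in rounds $r-j+1,\dots,r$, so that $X_0(r)=N_0$.

Let $j<\ell$. In Stage 1 of round $r+1$, the policy serves at most $N_j/q$ members of $S_j(r)$. Given everything up to the end of that stage, each member becomes a leaver with probability $1/q$. The parking cell then serves at most $P$ users. Hence
\begin{equation}\label{randrec}
\E X_{j+1}(r+1)\ge\frac1q\Big(\E X_j(r)-\frac{N_j}q\Big)-P.
\end{equation}
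Dividing by $N_{j+1}=N_j/q\ge gq^3=qP$ gives
\[
\frac{\E X_{j+1}(r+1)}{N_{j+1}}\ge\frac{\E X_j(r)}{N_j}-\frac2q.
\]
Since $X_\ell(r)\le N_\ell$, we conclude that, for every $r\ge\ell$,
\[
\mathbb P\big(X_\ell(r)\ge1\big)\ge\frac{\E X_\ell(r)}{N_\ell}\ge1-\frac{2\ell}q=1-o(1).
\]
As $(2b+1)/P\le3/q$, the bound follows from \eqref{template}.

\step{Observed channels:} Keep all users in one cell, and use the channel states to play the first two stages for one group after another, as in Theorem \ref{detlb}. Then give each leftover user one slot in which only its channel is \Good. This takes $b=N$ slots. All channels are \Bad\ for the rest of a round of length $P=qN$. Inequality \eqref{randrec} now holds without the term $-P$, so again $\mathbb P(X_\ell(r)\ge1)\ge1-2\ell/q$. The bound follows from \eqref{template}. $\blacksquare$

\bigskip
These constructions let users jump between cells without warning. In a crowded network this freedom is unnecessary. For instance, the next result covers cells arranged along a single road.

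\begin{corollary}\label{slow}
In setting (R), suppose that the cells form a connected graph of diameter at most $d$, that each user crosses at most one edge per slot, and that the policy knows all locations $d$ slots in advance. If $N\ge12dM^2$, then the lower bounds of Theorems \ref{detlb} and \ref{randlb} for setting (R) still hold, with $K=M\to\infty$.
\end{corollary}

\pf Keep the round length $P$, and insert $2d$ slots before each of the three stages, shortening Stage 3 accordingly. In the inserted slots, the users first stand still for $d$ slots and then travel to their next cells. Because of the pause, the adversary can form the groups after the previous round has ended, and choose the leavers after Stage 1 has ended, without contradicting any location already revealed.

Both constructions have $g\ge6dM$. So the inserted slots fit in the round, increase $b$ by at most $g$, and allow at most $6dM\le g$ extra deliveries per round. The outer inequality of \eqref{detrec} survives because $2g\le P$. In \eqref{randrec}, the term $P$ becomes at most $2P$, which changes $1-2\ell/q$ to $1-3\ell/q$. Both bounds now follow from \eqref{template} as before. $\blacksquare$

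\begin{thebibliography}{99}
\bibitem{BS} R. Bhattacharjee and A. Sinha. Competitive algorithms for minimizing the maximum age-of-information. \emph{SIGMETRICS Perform. Eval. Rev.}, 48(2):6--8, 2020. arXiv:2005.05873.
\bibitem{SB} A. Sinha and R. Bhattacharjee. Optimizing the age-of-information for mobile users in adversarial and stochastic environments. arXiv:2011.05563, 2020.
\bibitem{BBS} S. Banerjee, R. Bhattacharjee, and A. Sinha. Fundamental limits of age-of-information in stationary and non-stationary environments. In \emph{IEEE ISIT}, pages 1741--1746, 2020.
\bibitem{MBS} A. Mandal, R. Bhattacharjee, and A. Sinha. Optimizing age-of-information in adversarial environments with channel state information. arXiv:2109.12353, 2021.
\bibitem{AY} N. Alon and R. Yuster. The 123 theorem and its extensions. \emph{J. Combin. Theory Ser. A}, 72:322--331, 1995.
\bibitem{KVV} R. M. Karp, U. V. Vazirani, and V. V. Vazirani. An optimal algorithm for on-line bipartite matching. In \emph{ACM STOC}, pages 352--358, 1990.
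\bibitem{BM} B. Birnbaum and C. Mathieu. On-line bipartite matching made simple. \emph{ACM SIGACT News}, 39(1):80--87, 2008.
\bibitem{Kap} M. Kapralov. Better bounds for matchings in the streaming model. In \emph{ACM-SIAM SODA}, 2013. arXiv:1206.2269.
\bibitem{DFNSU} S. Delong, A. Farhadi, R. Niazadeh, B. Sivan, and R. Udwani. Online bipartite matching with reusable resources. arXiv:2110.07084.
\bibitem{DGIM} M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. \emph{SIAM J. Comput.}, 31(6):1794--1813, 2002.
\bibitem{ANR} Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. \emph{J. Algorithms}, 18(2):221--237, 1995.
\end{thebibliography}

\end{document}
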